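# Causal Discovery by Inversion: A Short Proof of Chain-Reaction Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chain reaction, an object can act only after its trigger has acted. Panayiotou and Şimşek (2026) proved that the tree of triggers is identifiable from experiments that block one object at a time, and that logarithmically many experiments per object suffice. Their proof of identifiability passes through the theory of transitive reductions. We replace it with two identities. The first computes every interventional activation probability. The second says that the zero pattern $B$ of these probabilities and the adjacency matrix $T$ of the tree satisfy $B=I+BT$. Hence $T=I-B^{-1}$. The proof takes a few lines and imports no graph-theoretic result. The finite-sample guarantee follows with the original constants.

**Keywords:** identifiability, blocking interventions, monotone cascades, path matrix

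## 1 Introduction

A row of dominoes reveals its structure when it is interrupted. If one piece is held still, the pieces behind it stay upright, and the others fall as they otherwise would. Panayiotou and Şimşek (2026) turn this observation into a method of causal discovery. Their model is a rooted tree of binary variables in which each object may fail at random and each failure silences everything downstream. They show that blocking single objects identifies the tree, and they bound the number of experiments needed.

Their identifiability proof has two stages. The first shows, one implication at a time, that the objects which never activate when $i$ is blocked are its descendants. The second passes from descendants to edges by citing the uniqueness of transitive reductions (Aho et al., 1972), together with the fact that a tree is its own reduction. The argument is short on the page, but the second stage rests on a theorem about general acyclic graphs.

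Both stages become calculations if we fix an object $j$ and ask which interventions silence it. The answer is the path from the root to $j$. That path is the parent's path with one more vertex, and this relation is a linear equation for the adjacency matrix.

**Contributions.**

1. **Identifiability in closed form.** We prove the identifiability theorem at full strength by deriving $T=I-B^{-1}$ (Lemma 1 and Theorem 2). There is no reduction to define, no uniqueness theorem to cite and no reconstruction procedure to verify. Section 4.1 contains the whole proof.
2. **The remaining guarantees.** We deduce the sample complexity and exact recovery results with unchanged constants (Theorem 3 and Corollary 4). The probabilistic step is the original union bound in condensed form, and we claim no new idea for it.

## 2 Related Work

**Recovering trees from interventions.** The model, the estimator and the guarantees proved here are due to Panayiotou and Şimşek (2026). The closest other proof we know is that of Emadi (2026, Lemmas B.3 and B.4), for the special case in which the root is a fair coin and every other node copies its parent. It first determines the descendant sets, then gives a procedure that extracts the root and the edges from them. Wang and Honorio (2016) reconstruct trees from path queries, and Bello and Honorio (2017) implement such queries by interventions to learn transitive reductions. In place of a reconstruction procedure, we solve one matrix equation.

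**Cascade models.** The observational distribution is essentially the oncogenetic tree model of Desper et al. (1999), a special case of the conjunctive Bayesian networks of Beerenwinkel et al. (2007). Writing an activation probability as a product along a path is standard for those models. We use the same product to describe interventions.

**Inverting path matrices.** It is classical that the path matrix of a rooted tree is inverse to its rooted incidence matrix. This is a case of Möbius inversion (Rota, 1964); see Godsil (2018, Section 8) and Ortelli and van de Geer (2018, Theorem 1.1). The same algebra converts total effects into direct effects in linear causal models (Eberhardt et al., 2010). The identity is therefore not ours. We observe that it applies to the zero pattern of the nonlinear cascade model, and we include its proof.

## 3 Problem Setup

### 3.1 Preliminaries

Let $G^\star$ be an unknown rooted tree on $\{1,\dots,N\}$, where $N\ge2$, with edges directed away from the root. Its adjacency matrix $T$ has $T(i,j)=1$ if $i\to j$ and $T(i,j)=0$ otherwise. We write $\mathrm{pa}(j)$ for the parent of a non-root object $j$, and $P_j$ for the set of vertices on the path from the root to $j$, including both ends. For $i\ne j$, the statement $j\in\mathrm{Desc}(i)$ means $i\in P_j$.

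### 3.2 Monotone Cascade Model

Each object $j$ has an activation variable $X_j\in\{0,1\}$, given by

$$
X_j=Z_j\ \text{ at the root},\qquad X_j=Z_j\,X_{\mathrm{pa}(j)}\ \text{ elsewhere}. \tag{1}
$$

The $Z_j$ are independent Bernoulli variables with unknown success probabilities $\theta_j\in(0,1]$. Section 6 covers dependent noise.

### 3.3 Interventions and Data Collection

Blocking object $i$, written $\mathrm{do}(X_i=0)$, replaces its equation by $X_i=0$. The data consist of independent episodes. Each object $i$ is blocked in a prescribed number $n_i\ge1$ of them, and each episode records $(X_1,\dots,X_N)$.

### 3.4 Learning Objective

We want to determine $G^\star$ from the probabilities

$$
p_{ij}=\Pr\bigl(X_j=1\mid \mathrm{do}(X_i=0)\bigr),
$$

and then from finite data. We allow $i=j$, which adds no information because $p_{jj}=0$ in every model.

## 4 Method

We compute the $p_{ij}$ and solve for the tree. We then apply the same formula to data.

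### 4.1 Identifiability from Blocking Interventions

Put $\pi_j=\prod_{k\in P_j}\theta_k>0$.

**Lemma 1 (Path formula).** *For all $i$ and $j$, we have $p_{ij}=\pi_j\,\mathbf 1\{i\notin P_j\}$.*

*Proof.* Substituting (1) along the path to $j$ gives $X_j=\prod_{k\in P_j}Z_k$. Blocking $i$ amounts to replacing $Z_i$ by $0$, which multiplies this product by $\mathbf 1\{i\notin P_j\}$. Take expectations. ∎

Define the $N\times N$ *zero pattern* by $B(i,j)=\mathbf 1\{p_{ij}=0\}$.

**Theorem 2 (Identifiability).** *The probabilities $\{p_{ij}\}$ determine $G^\star$ uniquely. Explicitly, $B$ is invertible and*

$$
T=I-B^{-1}. \tag{2}
$$

*Proof.* By Lemma 1, column $j$ of $B$ is the indicator vector of $P_j$. Deleting $j$ from $P_j$ leaves $P_{\mathrm{pa}(j)}$, or the empty set if $j$ is the root. Column by column, this says $B-I=BT$. Hence $B(I-T)=I$. ∎

### 4.2 Estimation from Finite Data

The *ancestor matrix* is $A=B-I$. Its estimate $\hat A$ has zero diagonal, and for $i\neq j$,

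$$
\hat A(i,j)=\mathbf 1\{X_j=0\text{ in all } n_i \text{ episodes that block } i\}.
$$

This is the estimator of Panayiotou and Şimşek, who express it as the vanishing of an empirical frequency.

### 4.3 Reconstruction Algorithm

Their algorithm breaks any cycles in $\hat A$ and then takes a transitive reduction. Formula (2) gives an alternative.

> **Algorithm 1: Reconstruction by inversion**
>
> 1. Form $\hat A$ from the data.
> 2. Return $I-(I+\hat A)^{-1}$ if it exists and is the adjacency matrix of a rooted tree. Otherwise report failure.

### 4.4 Theoretical Guarantees

Let $n_{\min}=\min_i n_i$ and

$$
q_{\min}=\min\{p_{ij}: i\ne j,\ j\notin \mathrm{Desc}(i)\}.
$$

By Lemma 1, $q_{\min}$ is the smallest nonzero $p_{ij}$.

**Theorem 3 (Sample complexity).** *For $i\ne j$ with $j\notin\mathrm{Desc}(i)$,*

$$
\Pr\bigl(\hat A(i,j)=1\bigr)\le e^{-q_{\min}n_i}. \tag{3}
$$

*For the whole matrix,*

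$$
\Pr(\hat A=A)\ge 1-N(N-1)\,e^{-q_{\min}n_{\min}}. \tag{4}
$$

*In particular, for $\delta\in(0,1)$ we have $\Pr(\hat A=A)\ge1-\delta$ whenever*

$$
n_{\min}\ge\frac1{q_{\min}}\Bigl(\log\bigl(N(N-1)\bigr)+\log\frac1\delta\Bigr). \tag{5}
$$

**Corollary 4 (Exact tree recovery).** *On the event $\hat A=A$, both Algorithm 1 and the algorithm of Panayiotou and Şimşek return $G^\star$. Under (5), each therefore succeeds with probability at least $1-\delta$.*

Both statements are proved in Appendix A.

## 5 Worked Examples

### 5.1 A Branching Mechanism

Suppose that ball 1 topples domino 2, which strikes objects 3 and 4. Whatever the success probabilities are,

$$
B=\begin{pmatrix}1&1&1&1\\0&1&1&1\\0&0&1&0\\0&0&0&1\end{pmatrix},
\qquad
I-B^{-1}=\begin{pmatrix}0&1&0&0\\0&0&1&1\\0&0&0&0\\0&0&0&0\end{pmatrix}.
$$

The indirect effects of the ball on objects 3 and 4 cancel, and the three true edges remain.

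### 5.2 A Star

The union bound in Theorem 3 can be nearly exact. Take a star with $N\ge3$, whose root always succeeds and whose leaves each succeed with probability $q\in(0,1)$. Block every object $n$ times. Only the entries of $\hat A$ indexed by two distinct leaves can be wrong. These entries depend on disjoint sets of noise variables, so

$$
\Pr(\hat A=A)=\bigl(1-(1-q)^n\bigr)^{(N-1)(N-2)}.
$$

As $n\to\infty$, the error probability is asymptotic to $(N-1)(N-2)(1-q)^n$. The quadratic number of error terms is thus a feature of the estimator itself.

## 6 Discussion and Limitations

**Dependent noise.** Independence within an episode serves only to make $\pi_j$ positive. For any joint law of the noise, Lemma 1 holds with $\pi_j=\Pr(Z_k=1\text{ for all }k\in P_j)$. The proofs of Theorems 2 and 3 and Corollary 4 then stand whenever $q_{\min}>0$, a condition that Panayiotou and Şimşek state with their sample bound. Some such condition is needed. If $Z_1$ is a fair coin and $Z_2=Z_3=1-Z_1$, then the chains $1\to2\to3$ and $1\to3\to2$ have the same $p_{ij}$.

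**Several parents.** Suppose an object may have several parents, all of which must be active. Lemma 1 and Theorem 3 remain valid with $P_j$ consisting of $j$ and its ancestors. Identifiability can fail, however. Adding the edge $1\to3$ to $1\to2\to3$ changes no $P_j$, and hence no $p_{ij}$.

**Small samples.** Algorithm 1 returns $G^\star$ exactly when $\hat A=A$. It makes no attempt to repair a wrong entry, and we do not claim that it outperforms the original algorithm in practice.

## Appendix A: Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* An entry $\hat A(i,j)$ with $p_{ij}=0$ is almost surely correct. By Lemma 1, the remaining entries are exactly those in (3). Since the episodes are independent, each of these is wrong with probability

$$
\Pr\bigl(\hat A(i,j)=1\bigr)=(1-p_{ij})^{n_i}\le e^{-q_{\min}n_i}.
$$

Summing over at most $N(N-1)$ entries gives (4), and (5) is a rearrangement of $N(N-1)e^{-q_{\min}n_{\min}}\le\delta$. ∎

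*Proof of Corollary 4.* Suppose $\hat A=A$. Algorithm 1 returns $G^\star$ by (2).

For the original algorithm, $A$ is the descendant relation of $G^\star$, so there are no cycles to break. A transitive reduction of $A$ is a graph with this reachability relation and as few edges as possible. Let $H$ be any graph with this reachability relation. The depth $|P_j|$ increases strictly along each edge of $H$, so a path in $H$ from $\mathrm{pa}(j)$ to $j$ must be a single edge. Thus every such $H$ contains $G^\star$, which is therefore the unique transitive reduction.

The probability bound now follows from Theorem 3. ∎
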